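# THE PRICE OF STRUCTURE AND STABILITY IN LEADERBOARDS: OPTIMAL VOTE COMPLEXITY AND A PHASE TRANSITION FOR QUANTAL RESPONSE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard can respect non-transitive preferences by scoring each model against a mixture of opponents that no model beats by much. Such scores are sensitive to sampling noise, and the number of votes needed to stabilize them has been unknown. We determine it for arbitrary tournaments. Suppose there are $M$ models, none may beat the mixture by more than $\alpha$, and all scores must be reproducible to within $\varepsilon$. Up to logarithmic factors, the best ranking rule needs $M/\alpha^2+M/\varepsilon^2+1/(\alpha\varepsilon)^2$ adaptively chosen votes. On a large leaderboard, structure and stability together therefore cost about as much as average win rates. If the matchups are fixed in advance, the cost rises to $M^2/(\alpha\varepsilon)^2$, even when the logit matrix has rank two. We also determine the cost of quantal response equilibrium (QRE) scores at every temperature $\tau\le1$, up to subpolynomial factors. Their minimax error drops abruptly at about $M/\tau^2+1/\tau^4$ votes. QRE is near-optimal at moderate temperatures and can be polynomially suboptimal at low ones.

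## 1 INTRODUCTION

Preference leaderboards turn pairwise votes into scores. Average win rates are cheap to estimate, but they can be reordered by weak entrants and need not favor a model that beats every rival. Scoring against a maximal lottery addresses these defects (Fishburn, 1984; Balduzzi et al., 2018). The resulting scores, however, cannot be estimated uniformly from any finite number of votes (Hirota, 2026).

Anonymous (2027) proposes a compromise: complete the comparison matrix with a low-rank model, then rank by QRE. That paper shows that matrix error is amplified by at most $1+1/\tau$, while the competitive guarantees improve as $\tau$ falls. These are sufficient conditions for one pipeline. They leave open how much of its cost comes from the estimator, from the choice of QRE, or from the task itself. We ask: *How many votes does any leaderboard need in order to be both competitive and reproducible?*

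The usual route to accurate scores is to estimate the opponent lottery accurately, which multiplies the costs of the two requirements. Scores are only averages over that lottery, so errors in its weights can cancel. The difficulty is that the weights depend on one another through an equilibrium, which amplifies any bias.

Our contributions are: **(i) The optimal trade-off over all rules.** We give matching upper and lower bounds, up to logarithms, in all three parameters and without assumptions on the tournament (Section 3). **(ii) The limits of matrix completion.** Fixed designs are more expensive by a factor of at least $M$, up to logarithms, even under a correctly specified rank-two model (Section 3). **(iii) The cost of QRE.** We find its minimax rate, which has a phase transition and separates QRE from the optimal rule (Section 4). One recursive procedure gives both new adaptive upper bounds (Section 5).

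### 1.1 Related Work

**Game-theoretic leaderboards.** Khalaf et al. (2026) make maximal lotteries robust to shifts in the voter population. Lanctot et al. (2026) compare online evaluation algorithms. Hirota (2026) proves lower bounds for exact equilibrium ratings using near ties and hidden challengers. Appendix C.1 uses examples of the same kinds, extended to all approximate rules.

**Learning equilibria.** Some $\alpha$-equilibrium can be found from $\widetilde O(M/\alpha^2)$ observations (Grigoriadis & Khachiyan, 1995; Auer et al., 2002), with no guarantee that two runs give similar scores. Regularized bandit dynamics converge to a specified lottery (Cai et al., 2023; Fiegel et al., 2025). This approach leads to rates of the product form $M/(\tau\varepsilon)^2$, and we do not claim that branch of our upper bound as new.

**Reproducible optimization.** Ahn et al. (2022) establish a $1/(\alpha\varepsilon)^2$ trade-off for convex optimization with full gradient queries and Euclidean deviation. Zhang et al. (2023) also treat minimax problems. Here each observation concerns one matrix entry, and the main issue is how that trade-off interacts with $M$.

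**Techniques.** We adapt Bernoulli factories and rejection kernels (Keane & O'Brien, 1994; Brennan et al., 2018), the Lyapunov function of smooth fictitious play (Hofbauer & Sandholm, 2002), and sampling from differences (Carmon et al., 2019). We also use the higher-order jackknife (Schucany et al., 1971) and recursive tree processes (Aldous & Bandyopadhyay, 2005). Koltchinskii & Zhilova (2021) reduce bias iteratively for smooth functionals; our argument needs only a Lipschitz bound on the equilibrium map. The QRE lower bound builds on moment matching (Lepski et al., 1999; Cai & Low, 2011).

## 2 PROBLEM SETTING AND BACKGROUND

**Setup.** There are $M\ge3$ models and an unknown antisymmetric margin matrix $A\in[-1,1]^{M\times M}$. A vote on $(i,j)$ is an independent sign with mean $A_{ij}$. The logit matrix has entries $\log\frac{1+A_{ij}}{1-A_{ij}}$. An *adaptive design* chooses each pair using earlier votes. A *fixed design* chooses all pairs, possibly at random, before seeing any vote.

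**Structure.** A *rule* $\pi$ assigns a lottery $\pi(A)$ over models to each $A$ and reports the scores $A\pi(A)$. It is *$\alpha$-unexploitable* if
$$\max_i\,(A\pi(A))_i\le\alpha\qquad\text{for every }A.$$
Maximal lotteries are the case $\alpha=0$. Suppose every member of a set $S$ beats every outsider by at least $g$. Playing a maximal lottery of $S$ against $\pi(A)$ shows that outsiders receive total weight at most $\alpha/g$. The condition thus gives approximate Condorcet and Smith guarantees for the lottery.

**Stability.** Let $n_\pi(\varepsilon)$ be the least $n$ for which some adaptive procedure using at most $n$ votes returns $\widehat s$ with
$$\mathbb P\big(\|\widehat s-A\pi(A)\|_\infty\le\varepsilon\big)\ge0.9\qquad\text{for every }A.$$
On this event, every pair with a score gap above $2\varepsilon$ is ordered correctly. Define $n^{\rm fix}_\pi(\varepsilon)$ in the same way for fixed designs.

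Requiring a target rule loses no generality. Suppose a procedure's output is, with probability $0.99$, within $\varepsilon$ of the scores of some $\alpha$-unexploitable lottery. Suppose also that two independent runs agree to within $\varepsilon$ with probability $0.99$. By Markov's inequality, one such output is within $\varepsilon$ of a fresh run with probability $0.9$. Its lottery defines a rule that the procedure estimates to accuracy $2\varepsilon$.

**QRE.** With $\beta=1/\tau\ge1$, the QRE is the unique lottery satisfying $p=\mathrm{softmax}(\beta Ap)$ (McKelvey & Palfrey, 1995). It is $(\tau\log M)$-unexploitable.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Subscripts show any further dependence.

## 3 THE COST OF STRUCTURE AND STABILITY

**Theorem 1 (Optimal vote complexity).** *Let $\alpha,\varepsilon\in(0,1/50]$ and $\Lambda=\log(M/\alpha\varepsilon)$. Take minima over all $\alpha$-unexploitable rules.*

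(i) Adaptive designs. *With $N_1=\dfrac M{\alpha^2}+\dfrac M{\varepsilon^2}+\dfrac1{\alpha^2\varepsilon^2}$,*
$$cN_1\le\min_\pi n_\pi(\varepsilon)\le C\Lambda^CN_1.$$

(ii) Fixed designs.
$$c\,\frac{M^2}{\alpha^2\varepsilon^2}\le\min_\pi n^{\rm fix}_\pi(\varepsilon)\le C\Lambda^C\frac{M^2}{\alpha^2\varepsilon^2}.$$
*This lower bound holds even if the logit matrix is known to have rank two and entries in $[-2,2]$.*

The first term of $N_1$ pays for finding strong opponents, and the second for scoring everyone against them. Only the third reflects a conflict between structure and stability, and it does not grow with $M$. When $\alpha=\varepsilon$ and $M\ge\varepsilon^{-2}$, the total is $\widetilde\Theta(M/\varepsilon^2)$, the cost of average win rates.

Part (ii) limits every pipeline that collects votes first and completes the matrix afterwards. A single matchup between two leaders can determine all the other scores, and a fixed design cannot know which matchup that is.

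Table 1: Votes for score accuracy $\varepsilon$, omitting subpolynomial factors and taking $\tau\approx\alpha$. The first row combines Corollary B.1 and Appendix C.4 of Anonymous (2027).

| Method | Design | Votes | Bound |
|---|---|---|---|
| Rank-$2k$ completion, then QRE | Fixed | $kM^3/(\alpha\varepsilon)^2$ | Upper |
| Best rule | Fixed | $M^2/(\alpha\varepsilon)^2$ | Tight |
| Estimating the QRE lottery | Adaptive | $M/(\alpha\varepsilon)^2$ | Upper |
| Best estimator of QRE scores | Adaptive | $N_1+\min\{\alpha^{-4},M/(\alpha\varepsilon)^2\}$ | Tight |
| Best rule | Adaptive | $N_1$ | Tight |

## 4 THE COST OF QRE

**Theorem 2 (Vote complexity of QRE).** *Let $\beta\ge1$, $\varepsilon\in(0,1/50]$, $\Lambda=\log(M\beta/\varepsilon)$, and*
$$N_2=\min\Big\{(M+\beta^2)(\beta^2+\varepsilon^{-2}),\ \ M\beta^2\varepsilon^{-2}\Big\}.$$
*For every $\kappa>0$,*
$$c\Lambda^{-C}N_2\le n_{\rm QRE}(\varepsilon)\le C_\kappa(\beta/\varepsilon)^\kappa\Lambda^CN_2.$$

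**A phase transition.** Put $n_{\rm c}=\beta^2(M+\beta^2)$. Up to subpolynomial factors, the best worst-case score error with $n$ votes is
$$\min\{1,\beta\sqrt{M/n}\}\quad\text{for }n\ll n_{\rm c},\qquad\qquad\sqrt{(M+\beta^2)/n}\quad\text{for }n\gg n_{\rm c}.$$
Below the threshold, no estimator avoids amplification by $1/\tau$. At the threshold, the error falls by a factor of about $\min\{\beta,\sqrt M\}$. If $\tau\ge M^{-1/2}$, it falls from a constant to the error of average win rates, and temperature then has no further cost.

**When QRE is optimal.** For $\tau\ge\min\{\varepsilon,M^{-1/2}\}$, $N_2$ has the same order as $N_1$ at $\alpha=\tau$. At lower temperatures the two can separate. If $\beta=M=\varepsilon^{-2}$, QRE needs $M^{4+o(1)}$ votes, whereas a $\tau$-unexploitable rule can be estimated with $\widetilde O(M^3)$.

## 5 COLLECTING THE VOTES

For a *field* $h\in\mathbb R^M$, let $\Phi(h)$ be the lottery solving
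$$\Phi(h)=\mathrm{softmax}\big(h+\beta A\Phi(h)\big).$$
The QRE is $\Phi(0)$. Our basic subroutine takes a shift $b$ and noise levels $\nu_i$. It uses $\widetilde O(\beta^2\sum_i\nu_i^{-2})$ votes to approximate $\Phi(b+\nu\circ g)$, where $g$ is an unobserved standard Gaussian vector and $\circ$ is the entrywise product (Lemmas 2 and 3).

**Choosing the noise.** Models with large weight need more precision. Given parameters $\sigma>0$, $\Gamma\ge1$ and $K\ge M$, a model of estimated weight $t$ receives the noise level
$$\nu(t)=\frac{\sigma}{100\,\Gamma\sqrt{1+Kt}}.$$

**Choosing the shift.** Noise in a log weight $U$ creates the bias $\log\mathbb Ee^U-\mathbb EU$. We estimate this bias from $m$ independent copies. Let $\ell_1,\dots,\ell_m$ be the Lagrange weights satisfying $\sum_j\ell_jf(1/j)=f(0)$ for all polynomials $f$ of degree below $m$. For $u\in\mathbb R^m$, let $u_l^\circ$ be the projection of $u_l-u_1$ onto $[-2\sigma,2\sigma]$, and set
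$$B(u)=\sum_{j=1}^m\ell_j\Big[\log\Big(\frac1j\sum_{l\le j}e^{u^\circ_l}\Big)-\frac1j\sum_{l\le j}u^\circ_l\Big].\tag{1}$$

**The procedure.** A depth-zero lottery is uniform. To generate a lottery of depth $k+1$, generate independent lotteries $P^1,\dots,P^m$ of depth $k$. Then call the subroutine with
$$b_i=-B(\log P_i^1,\dots,\log P_i^m),\qquad\nu_i=\nu(P_i^1).$$
Finally, estimate every model's margin against one lottery of depth $L$.

For $m=1$ the correction vanishes. The scores then concentrate around those of some unexploitable rule, which gives Theorem 1. For large $m$ the recursion also removes the bias, which gives Theorem 2. The full proofs are in Appendices B and C.

## 6 CONCLUSION

With adaptive matchmaking, the conflict between structure and stability adds a cost that is independent of the number of models, up to logarithms. Matrix completion on a fixed design cannot achieve this. QRE achieves it at moderate temperatures, but can need about $\tau^{-4}$ further votes at low ones.

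These are worst-case results for independent votes, and the constants are not tuned for deployment. The optimal rule depends on $M$, $\alpha$ and $\varepsilon$, and we do not claim exact clone consistency for it. Whether the factor $(\beta/\varepsilon)^\kappa$ in Theorem 2 can be replaced by logarithms remains open.

## A NOTATION AND BASIC FACTS

Write $\mathsf H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. We use the standard inequalities
$$\|q-q'\|_1\le2\mathsf H,\quad \mathsf H^2\le\mathrm{KL}(q\|q'),\quad4\mathsf H^2\le\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q),\quad\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q').$$
For a positive vector $\rho$, put $\|u\|_\rho^2=\sum_i\rho_iu_i^2$ and $\|u\|_{1/\rho}^2=\sum_iu_i^2/\rho_i$. The lottery $\Phi(h)$ exists by Brouwer's theorem and is unique by the proof of (ii) below.

**Lemma 1.** *Let $p=\Phi(h)$.*

(i) *Every lottery $q$ satisfies $\mathrm{KL}(q\|p)\le\mathrm{KL}(q\|\mathrm{softmax}(h+\beta Aq))$.*

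(ii) *If $\|u\|_\infty\le1$, then $\mathsf H(\Phi(h+u),p)\le2\|u\|_p$.*

(iii) *$\max_i\beta(Ap)_i\le\log M+2\|h\|_\infty$.*

*Proof.* (i) With $q'=\mathrm{softmax}(h+\beta Aq)$, antisymmetry gives
$$\mathrm{KL}(q\|q')-\mathrm{KL}(q\|p)-\mathrm{KL}(p\|q')=(q-p)^\top(\log p-\log q')=\beta(q-p)^\top A(p-q)=0.$$

(ii) Put $x_i=\log(\Phi(h+u)_i/p_i)$. Subtract the logarithms of the two equilibrium equations and pair with $\Phi(h+u)-p$. This gives
$$D:=\sum_ip_i(e^{x_i}-1)x_i=\sum_ip_i(e^{x_i}-1)u_i.$$
We have $(e^{x_i}-1)u_i\le\frac12(e^{x_i}-1)x_i+7u_i^2$, as is seen by considering $|x_i|\ge2|u_i|$ and $|x_i|<2|u_i|$ separately. Hence $4\mathsf H^2\le D\le14\|u\|_p^2$.

(iii) Write $\beta Ap=\log p-h+z\mathbf 1$. Pairing with $p$ gives $z=-p^\top\log p+p^\top h\le\log M+\|h\|_\infty$. ∎

## B UPPER BOUNDS: STATEMENTS AND PROOFS

We first build the subroutine. We then construct a stationary version of the recursion, prove that it concentrates, and locate its mean. Finally, we couple the actual procedure to it.

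### B.1 From votes to Gaussian queries

A *Gaussian query* $(i,u,\varsigma)$ returns $(Au)_i$ plus independent $N(0,\varsigma^2)$ noise. Its cost is $1+\|u\|_1^2/\varsigma^2$.

**Lemma 2.** *If a procedure using Gaussian queries has expected cost at most $n_0\ge2$, its output can be simulated to total variation distance $0.03$ with at most $Cn_0\log n_0$ votes.*

*Proof.* **Step 1 (produce signs).** Queries with $u=0$ need no votes. Otherwise draw $j$ with probability $|u_j|/\|u\|_1$ and multiply a vote on $(i,j)$ by $\mathrm{sign}(u_j)$, using a fair coin if $j=i$. Repeating this gives independent signs $Y_1,Y_2,\dots$ with mean $x=(Au)_i/\|u\|_1$.

**Step 2 (produce a Gaussian).** For $R\ge16$ and $|z|\le R/8$, expand
$$\exp\big(zx/R-x^2/2R^2\big)=1+\sum_{k\ge1}f_k(z)x^k.$$
Cauchy's estimate on the complex circle $|x|=4$ gives $|f_k(z)|\le e\,4^{-k}$. Draw $z\sim N(0,1)$, and draw $k\ge1$ with probability $3\cdot4^{-k}$. Reject if $|z|>R/8$. Otherwise accept with probability
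$$\tfrac12\big(1+4^kf_k(z)Y_1\cdots Y_k/3\big)\in[0,1].$$
Repeat with fresh signs until acceptance.

Given $|z|\le R/8$, the acceptance probability is half the exponential above. The accepted $z$ is therefore $N(x/R,1)$ conditioned on $[-R/8,R/8]$. Thus $Rz$ is within total variation $2e^{-R^2/512}$ of $N(x,R^2)$. The expected number of votes is $O(1)$.

**Step 3 (answer the queries).** Average $\lceil R^2\|u\|_1^2/\varsigma^2\rceil$ such samples and multiply by $\|u\|_1$. Add independent Gaussian noise to reach variance $\varsigma^2$. Abort the procedure before its cost exceeds $100n_0$, so that at most $100n_0R^2$ samples are needed. With $R^2=C\log n_0$, their combined total variation error is at most $0.01$. Abort also after $Cn_0R^2$ votes. By Markov's inequality, each abort rule adds at most $0.01$ to the error. ∎

### B.2 Sampling a perturbed equilibrium

**Lemma 3.** *Let $\|b\|_\infty\le1$, $\nu\in(0,1]^M$, $\delta_0\in(0,1/2)$ and $\Lambda_0=\log(M\beta/\delta_0)$. Gaussian queries of expected cost at most $C\beta^2\Lambda_0^3\sum_i\nu_i^{-2}$ produce a positive lottery $P$ with*
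$$\mathbb E\,\mathsf H\big(P,\Phi(b+\nu\circ g)\big)^2\le\delta_0.$$
*Here $g\sim N(0,I)$ is a fixed linear function of the standardized query noises.*

*Proof.* **Step 1 (fix the noise schedule).** Set $\gamma=1/(4\beta^2)$, $T=\lceil C\beta^2\Lambda_0\rceil$, and
$$a_t=\min\{1,\beta(1-\gamma/4)^t\},\qquad\lambda_t=\frac{a_t}{2\sum_{s<T}a_s}.$$
Then $c\gamma a_t/\Lambda_0\le\lambda_t\le C\gamma a_t$. Start from the uniform lottery $q_0$ and $y_0=b+\beta Aq_0+\zeta_0$. For $0\le t<T$, put
$$d_t=\mathrm{softmax}(y_t)-q_t,\qquad q_{t+1}=q_t+\gamma d_t,\qquad y_{t+1}=y_t+\gamma\beta Ad_t+\zeta_{t+1}.$$
Each update makes one query per coordinate. The noise variances in coordinate $i$ are $\nu_i^2/2$ for $\zeta_0$ and $\nu_i^2\lambda_t$ for $\zeta_{t+1}$.

These variances do not depend on the trajectory. Hence $\sum_t\zeta_t=\nu\circ g$ with $g$ exactly standard Gaussian, and
$$y_T=b+\nu\circ g+\beta Aq_T.\tag{2}$$

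**Step 2 (contract the gap).** Let
$$V(q,y)=\mathrm{KL}(q\|\mathrm{softmax}(y))=q^\top\log q-q^\top y+\log\sum_ie^{y_i},$$
and write $V_t=V(q_t,y_t)$. Convexity gives $V(q_{t+1},y_t)\le(1-\gamma)V_t$. With $\Delta=y_{t+1}-y_t$, Hoeffding's lemma gives
$$V_{t+1}-V(q_{t+1},y_t)\le(1-\gamma)d_t^\top\Delta+\tfrac12\|\Delta\|_\infty^2.$$
By antisymmetry, $d_t^\top\Delta=d_t^\top\zeta_{t+1}$, which has mean zero. By Pinsker's inequality, $\frac12\|\Delta\|_\infty^2\le2\gamma^2\beta^2V_t+\|\zeta_{t+1}\|_\infty^2$. Therefore
$$\mathbb EV_{t+1}\le(1-\gamma/2)\mathbb EV_t+C\Lambda_0\gamma a_t.$$
Since $V_0\le2\|y_0\|_\infty$, induction yields $\mathbb EV_t\le C\Lambda_0\beta(1-\gamma/4)^t$. So $\mathbb EV_T\le\delta_0$. Equation (2) and Lemma 1(i) give the claimed accuracy for $P=q_T$.

**Step 3 (bound the cost).** We have $\mathbb E\|d_t\|_1^2\le\min\{4,2\mathbb EV_t\}\le C\Lambda_0a_t$. The query for coordinate $i$ at time $t$ thus has expected cost
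$$1+\frac{\gamma^2\beta^2\,\mathbb E\|d_t\|_1^2}{\nu_i^2\lambda_t}\le\frac{C\Lambda_0^2}{\nu_i^2}.$$
The initial query costs $1+2\beta^2/\nu_i^2$. Sum over $i$ and $t$. ∎

### B.3 The bias correction

From now on, $\sigma\le c_m$ for a sufficiently small $c_m$.

**Lemma 4.** *The function $B$ is invariant under common shifts of its arguments, satisfies $|B|\le C_m\sigma^2$, and is $C_m\sigma$-Lipschitz in each argument. If $U_1,\dots,U_m$ are independent copies of a variable $U$ supported in an interval of length $2\sigma$, then*
$$\big|\mathbb EB(U_1,\dots,U_m)-(\log\mathbb Ee^U-\mathbb EU)\big|\le C_m\sigma^{m+1}.$$

*Proof.* Each bracket in (1) vanishes at $u^\circ=0$ and has partial derivatives of size $O(\sigma)$. This gives the two deterministic bounds, and shift invariance is immediate.

For the last claim, no projection is active. Let $Z_j=j^{-1}\sum_{l\le j}(e^{U_l}/\mathbb Ee^U-1)$, so that $|Z_j|\le3\sigma$. The $j$th bracket has mean
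$$\log\mathbb Ee^U-\mathbb EU+\mathbb E\log(1+Z_j).$$
The variable $Z_j$ is centered, and its cumulant of order $k\ge2$ is a constant times $j^{1-k}$. Hence, for $1\le k\le m$, $\mathbb EZ_j^k$ is a polynomial in $1/j$ of degree below $m$ with no constant term. The weights $\ell_j$ annihilate these polynomials and sum to one. Expanding $\log(1+Z_j)$ to order $m$ completes the proof. ∎

The total field used in one coordinate of the procedure is
$$F(t;g)=-B(\log t_1,\dots,\log t_m)+\nu(t_1)g.$$
Set $\varphi=1/K$ if $m=1$, in which case $B=0$. Set $\varphi=0$ if $m\ge2$. Lemma 4 and the bound $(t+\varphi)|\nu'(t)|\le\sigma/(200\Gamma)$ show that, for $|g|\le\Gamma$,
$$|F(t;g)|\le\frac\sigma4,\qquad|F(t;g)-F(t';g)|\le C_m\sigma\sum_{j=1}^m\min\Big\{1,\Big|\log\frac{t_j+\varphi}{t'_j+\varphi}\Big|\Big\}.\tag{3}$$

### B.4 A stationary comparison process

Fix a lottery $r$ such that $\rho=r+\varphi\mathbf 1$ is positive. Define
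$$I_i=\{t\ge0:\rho_i/2\le t+\varphi\le2\rho_i\}.$$
Let $\psi_i(x)=e^x$ for $x\le\log(2\rho_i)$, continued along its tangent line for larger $x$. Let $\Phi_r(h)$ be the lottery $w$ satisfying
$$w_i=\psi_i(x_i),\qquad x=h+\beta Aw-z\mathbf 1$$
for some scalar $z$. For each lottery $w$, exactly one $z$ makes $\sum_i\psi_i(x_i)=1$, and it depends continuously on $w$. Brouwer's theorem therefore gives a solution.

Since $0<\psi_i'\le2\rho_i$, solutions for two fields satisfy
$$\tfrac12\|w-w'\|_{1/\rho}^2\le(w-w')^\top(x-x')=(w-w')^\top(h-h').$$
The solution is thus unique, and
$$\|\Phi_r(h)-\Phi_r(h')\|_{1/\rho}\le2\|h-h'\|_\rho.\tag{4}$$
If $\Phi_r(h)_i\in I_i$ for every $i$, then $\Phi_r(h)=\Phi(h)$.

Attach independent vectors $g_v\sim N(0,I)$ to the vertices of an infinite $m$-ary tree. The children of $v$ are $v1,\dots,vm$. Square brackets denote projection onto $I_i$ for weights and onto $[-\Gamma,\Gamma]$ for Gaussian coordinates.

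**Lemma 5.** *There are identically distributed lotteries $W_v$, each determined by the Gaussians in the subtree at $v$, such that*
$$W_v=\Phi_r(h_v),\qquad h_{v,i}=F\big([W_{v1,i}],\dots,[W_{vm,i}];[g_{v,i}]\big).\tag{5}$$
*Write $\bar w=\mathbb EW_v$. Let $\mathcal E_v$ be the event that*
$$\|g_v\|_\infty\le\Gamma,\qquad\|A(W_v-\bar w)\|_\infty\le\frac\sigma{10\sqrt K},\qquad|W_{v,i}-\bar w_i|\le\frac{\sigma\sqrt{\rho_i}}{10\sqrt K}\ \text{ for all }i.$$
*Then $\mathbb P(\mathcal E_v^c)\le\delta:=6Me^{-\Gamma^2/2}$. If $m=1$, then $\bar w$ is continuous in $r$.*

*Proof.* **Step 1 (contraction).** On $I_i$, the function $\log(t+\varphi)$ is $(2/\rho_i)$-Lipschitz, and $\nu(t)\le\sqrt2\sigma/(100\Gamma\sqrt{K\rho_i})$. By (3) and (4), changes in the inputs of (5) satisfy
$$\|\Delta W_v\|_{1/\rho}\le\frac12\max_j\|\Delta W_{vj}\|_{1/\rho}+\frac{3\sigma}{100\,\Gamma\sqrt K}\|\Delta g_v\|_2.\tag{6}$$
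Define $W_v^{(k)}$ by placing $r$ at distance $k$ below $v$ and applying (5) upwards. By (6), these lotteries converge uniformly in the Gaussians. Their limits solve (5).

**Step 2 (concentration).** By induction on (6), $u^\top W_v^{(k)}$ is a Lipschitz function of all the Gaussians involved, with constant $6\sigma\|u\|_\rho/(100\Gamma\sqrt K)$. A $J$-Lipschitz function of standard Gaussians deviates from its mean by more than $J\Gamma$ with probability at most $2e^{-\Gamma^2/2}$ (Boucheron et al., 2013, Theorem 5.6). This bound passes to the uniform limit.

Apply it to the coordinate vectors and to the rows of $A$. The rows satisfy $\|u\|_\rho^2\le1+M\varphi\le2$. A union bound that also covers the coordinates of $g_v$ gives the claim about $\mathcal E_v$.

**Step 3 (continuity).** If $m=1$, then $\rho_i\ge1/K$, so the convergence in Step 1 is also uniform in $r$. The lottery $\Phi_r(h)$ is jointly continuous in $(r,h)$, being the unique solution of continuous equations on a compact set. Dominated convergence finishes the proof. ∎

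### B.5 Locating the mean

**Lemma 6.** (i) *If $m=1$, there is a lottery $r$ for which $\bar w=r$.*

(ii) *Let $m\ge2$, $K\ge\beta^2$ and $r=p:=\Phi(0)$. Put $\eta=\sigma^{m+1}+\beta\delta$. If $\beta\eta\le c_m$, then $\|\bar w-p\|_1\le C_m\eta$.*

*In both cases, on $\mathcal E_v$ we have $W_{v,i}\in I_i$ for all $i$, and hence $W_v=\Phi(h_v)$.*

*Proof.* For (i), apply Brouwer's theorem to $r\mapsto\bar w$. On $\mathcal E_v$ we then have $|W_{v,i}-r_i|\le\sigma\rho_i/10$, because $\rho_i\ge1/K$. We now prove (ii), omitting the subscript $v$.

**Step 1 (log weights concentrate).** Here $\rho=p$. Write $W_i=p_i\psi(U_i)$, where $\psi$ is the exponential continued along its tangent above $\log2$. For $y\in\mathbb R^M$, let $\mathcal N(y)$ be the common shift of $y$ satisfying $\sum_ip_i\psi(\mathcal N(y)_i)=1$. Then $\mathcal N(0)=0$, and monotonicity of $\psi$ makes $\mathcal N$ 2-Lipschitz in $\|\cdot\|_\infty$. Since $\log p-\beta Ap$ is a constant vector,
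$$U=\mathcal N\big(h+\beta A(W-p)\big).$$
Define the deterministic vector $u=\mathcal N(\beta A(\bar w-p))$. We always have $\|U\|_\infty,\|u\|_\infty\le5\beta$. On $\mathcal E$, the assumption $K\ge\beta^2$ gives
$$\|U-u\|_\infty\le2(\sigma/4+\sigma/10)\le\sigma.\tag{7}$$

**Step 2 (average the equilibrium equation).** Put
$$a_i=\mathbb E\psi(U_i)-1=\bar w_i/p_i-1,\qquad z_i=\mathbb EU_i-\mathbb Eh_i.$$
The vector $z$ differs from $\beta A(\bar w-p)$ by a constant vector. Antisymmetry therefore gives
$$\sum_ip_ia_iz_i=0.\tag{8}$$

**Step 3 (coordinates with $|u_i|\le1/2$).** By (7), on $\mathcal E$ we have $|U_i|\le\log2$. Thus $W_i=p_ie^{U_i}\in I_i$. The same holds at each child on its own event.

The projected Gaussian in (5) is centered and independent of the children. So $-\mathbb Eh_i$ is the mean of the $B$ term, which is evaluated on independent copies of $W_i$. Let $\widetilde U$ be the projection of $U_i$ onto $[u_i-\sigma,u_i+\sigma]$. The exceptional events contribute $O_m(\beta\delta)$, and Lemma 4 gives
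$$z_i=\log\mathbb Ee^{\widetilde U}+O_m(\eta),\qquad1+a_i=\mathbb Ee^{\widetilde U}+O(\beta\delta)\in[1/3,3].$$
Hence $z_i=\log(1+a_i)+O_m(\eta)$, and $a_iz_i\ge a_i^2/3-C_m\eta|a_i|$.

**Step 4 (coordinates with $|u_i|>1/2$).** By (3) and (7),
$$z_i=u_i+O(\sigma+\beta\delta),\qquad a_i=\psi(u_i)-1+O(\sigma+\beta\delta).$$
The function $\psi$ is increasing and 2-Lipschitz, and $|\psi(u_i)-1|\ge1-e^{-1/2}$. It follows that $z_i/u_i\ge1/2$ and $0<a_i/u_i\le3$. Thus $a_iz_i\ge a_i^2/6$.

**Step 5 (combine the cases).** Equation (8) now gives $\|a\|_p^2\le C_m\eta\|a\|_p$. Therefore $\|\bar w-p\|_1\le\|a\|_p\le C_m\eta$. This implies $\|u\|_\infty\le2\beta\|\bar w-p\|_1\le1/2$. Every coordinate thus falls under Step 3, which proves the final assertion. ∎

### B.6 Proof of the upper bounds

**Step 1 (couple the two processes).** Assume $K\ge\varepsilon^{-2}$, and take $r$ from Lemma 6. Index the lotteries $P_v$ of a depth-$L$ run by the $S$ vertices within distance $L$ of the root. The calls to Lemma 3 supply independent Gaussians $g_v$. Extend them independently to the infinite tree and use them in (5).

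Choose $\Gamma$ so that $\delta\le1/(100S)$, and take $\delta_0=(\varepsilon/100)^2/(100S)$. With probability at least $0.98$, all $S$ events $\mathcal E_v$ hold and every call has Hellinger error at most $\varepsilon/100$.

On this event, Lemma 6 shows that no projection in (5) is active at a vertex where a call is made. Moreover, $W_v=\Phi(h_v)$ and $W_{v,i}\le2\rho_i$. Since $\min\{1,|x|\}\le3|e^{x/2}-1|$, positive numbers $t$ and $w\in I_i$ satisfy
$$\rho_i\min\Big\{1,\Big|\log\frac{t+\varphi}{w+\varphi}\Big|\Big\}^2\le18\big(\sqrt{t+\varphi}-\sqrt{w+\varphi}\big)^2\le18\big(\sqrt t-\sqrt w\big)^2.$$
Combining this with (3) and Lemma 1(ii) gives
$$\mathsf H(P_v,W_v)\le C_m\sigma\max_j\mathsf H(P_{vj},W_{vj})+\varepsilon/100.$$
Suppose that $C_m\sigma\le1/2$ and $(C_m\sigma)^L\le\varepsilon/100$. At the root we obtain $\mathsf H(P,W)\le\varepsilon/25$. Together with $\mathcal E$, this gives
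$$\|AP-A\bar w\|_\infty\le\varepsilon/4.\tag{9}$$

**Step 2 (count the votes).** Each call has $\sum_i\nu_i^{-2}=10^4\Gamma^2(M+K)/\sigma^2$. The expected total cost is therefore at most
$$CS\Lambda_0^3\Gamma^2\beta^2K/\sigma^2.\tag{10}$$
Lemma 2 converts this into votes with one more logarithmic factor. By Hoeffding's inequality, another $CM\varepsilon^{-2}\log M$ votes estimate $AP$ to within $\varepsilon/2$ with probability $0.99$. The output is within $3\varepsilon/4$ of $A\bar w$ with probability at least $0.94$.

**Step 3 (Theorem 1(i)).** Take $m=1$, a small absolute constant $\sigma$, and
$$\beta=\frac{2(\log M+1)}\alpha,\quad K=M+\varepsilon^{-2},\quad L=\Big\lceil\log_2\frac{100}\varepsilon\Big\rceil,\quad\delta=\min\Big\{\frac\alpha2,\frac1{100(L+1)}\Big\}.$$
Define $\pi(A)=\bar w$, using any fixed point in Lemma 6(i). On $\mathcal E$, Lemma 1(iii) gives $(AW)_i\le\alpha/2$. Hence $(A\bar w)_i\le\alpha/2+\delta\le\alpha$, so the rule is $\alpha$-unexploitable. Here $S=L+1$, and Step 2 uses at most $C\Lambda^CN_1$ votes.

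**Step 4 (Theorem 2).** Take $m=L=\max\{2,\lceil2/\kappa\rceil\}$ and
$$K=M+\beta^2+\varepsilon^{-2},\qquad\sigma=c_m(\varepsilon/\beta)^{1/m},\qquad\delta=c_m\varepsilon/\beta^2.$$
For small enough $c_m$, the conditions of Step 1 and Lemma 6(ii) hold, and $\|\bar w-p\|_1\le\varepsilon/4$. The output is then within $\varepsilon$ of $Ap$. Since $S\le C_m$ and
$$\beta^2K+M\varepsilon^{-2}=(M+\beta^2)(\beta^2+\varepsilon^{-2}),$$
Step 2 gives the first branch of $N_2$.

For the second branch, make one call with $b=0$, $\nu_i^2=c\varepsilon^2/\Lambda$ and $\delta_0=c\varepsilon^2$. Lemma 1(ii) gives $\|P-p\|_1\le\varepsilon/2$ with probability $0.98$. Finish as in Step 2.

**Step 5 (Theorem 1(ii)).** Use QRE with $\beta=\log M/\alpha$. Theorem 3 of Anonymous (2027) states that changing every margin by at most $x$ changes every QRE score by at most $(1+\beta)x$. By Hoeffding's inequality, $C\beta^2\varepsilon^{-2}\log M$ votes per pair suffice. ∎

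## C LOWER BOUNDS

### C.1 Proof of the lower bounds in Theorem 1

Suppose $A$ and $A'$ differ only in entries that lie in $[-1/2,1/2]$ in both matrices. Suppose also that their target scores differ by more than $2\varepsilon$ in some coordinate. A successful procedure then has transcript laws at total variation distance at least $0.8$. Let $N_{ij}$ count its votes on $\{i,j\}$. Pinsker's inequality and the chain rule for KL divergence give
$$\sum_{i<j}\mathbb E_A[N_{ij}]\,(A_{ij}-A'_{ij})^2\ge\tfrac12.\tag{11}$$

**Step 1 (the term $M/\varepsilon^2$).** Under $A=0$, all scores vanish and some model $k$ takes part in at most $2n/M$ votes in expectation. In $A'$, let $k$ beat everyone by $5\varepsilon$, with all other margins zero. Under any lottery, its score exceeds the others by $5\varepsilon$. Some score therefore moves by more than $2\varepsilon$, and (11) gives $n\ge cM/\varepsilon^2$. This step applies to every rule.

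**Step 2 (the term $M/\alpha^2$).** Call one model the *probe*, and split the rest into two groups of size at least $M/4$. The probe has margin $-1/4$ against the first group and $-3/4$ against the second. In the baseline matrix, all other margins vanish.

Now let a nonempty subset $S$ of one group beat every other non-probe model by $8\alpha\le1/4$. Each member of $S$ has score at least $8\alpha(1-\pi(S))$, so $\pi(S)\ge7/8$. The probe's score is then within $1/8$ of its margin against $S$.

The baseline probe score is at least $1/4$ away from one of $-1/4$ and $-3/4$. In the corresponding group, choose a model with at most $8n/M$ expected votes under the baseline, and let $S$ consist of that model. The probe's score moves by at least $1/8>2\varepsilon$. So (11) gives $n\ge cM/\alpha^2$.

**Step 3 (the term $1/(\alpha\varepsilon)^2$).** Starting from the baseline, give the first group margin $t\in[-8\alpha,8\alpha]$ against the second. By Step 2, the probe's scores at the two endpoints differ by at least $1/4$. Divide the interval into $\lfloor1/(12\varepsilon)\rfloor$ equal parts. Across one part, of length at most $C\alpha\varepsilon$, the score changes by at least $3\varepsilon$. Now (11) gives $n\ge c/(\alpha\varepsilon)^2$.

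**Step 4 (fixed designs).** Some pair $\{i,j\}$ receives at most $n/\binom M2$ votes in expectation, whatever $A$ is. Let $i$ and $j$ beat all remaining models by $1/4$ and $3/4$, respectively. Let the remaining models tie, and put $A_{ij}=t\in[-8\alpha,8\alpha]$.

Any remaining model serves as the probe in Step 3, but now only votes on $\{i,j\}$ are informative. Hence $n\ge cM^2/(\alpha\varepsilon)^2$. The logit matrix is obtained by duplicating rows and columns of a nonzero antisymmetric $3\times3$ matrix. It has rank two, and its entries are at most $\log7<2$ in absolute value. ∎

### C.2 Proof of the lower bound in Theorem 2

The idea is to make one QRE score compute a nonsmooth function of many hidden parameters. Each parameter is spread over many matchups, so adaptive sampling cannot isolate it.

**Step 1 (reduce to one term).** If $\beta<50\log M$, Step 1 of Appendix C.1 suffices. Otherwise, Theorem 1(i) with $\alpha=\log M/\beta$ gives
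$$n\ge c\Lambda^{-2}\big(M\varepsilon^{-2}+M\beta^2+\beta^2\varepsilon^{-2}\big).\tag{12}$$
It remains to prove
$$n\ge c\Lambda^{-C}\min\{M,\beta^2\varepsilon^2\}\,\beta^2\varepsilon^{-2}.\tag{13}$$
Let $C_0$ be a large absolute constant, chosen last, and put $k_0=\min\{M/4,\ \beta^2\varepsilon^2/(C_0\Lambda^4)\}$. We may assume $\varepsilon\le1/(C_0\Lambda^3)$ and $k_0\ge C_0\Lambda^2$, since otherwise (12) implies (13). Let $k$ be the largest power of four not exceeding $k_0$. Set
$$d=2\lceil5\Lambda\rceil,\qquad a=C_1d\varepsilon,\qquad D=6\Lambda,$$
where $C_1$ is an absolute constant fixed in Step 4.

**Step 2 (construct the tournament).** Let $O$ be the $k\times k$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is symmetric and orthogonal, has entries $\pm k^{-1/2}$, and satisfies $O\mathbf 1=\mathbf 1$.

Use models $X_j^s$ and $Y_j$ for $j\in[k]$ and $s=\pm1$. Call the remaining $M-3k\ge1$ models probes. For $\theta\in[-a,a]^k$, put $h=O\theta$ and
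$$A(X_j^s,X_l^{s'})=\tau(sh_j-s'h_l),\qquad A(Y_l,X_j^s)=\frac{s\sqrt k\,O_{lj}}2-\tau D,\qquad A(\text{probe},X_j^s)=\frac s4-\frac12.$$
Extend by antisymmetry and set the other entries to zero. Entries that depend on $\theta$ have size at most $2\tau a\sqrt k\le1/2$. Also $\tau D\le1/2$, so all margins lie in $[-1,1]$.

**Step 3 (compute the probe's score).** Write $\theta^+=\max(\theta,0)$, $\theta^-=\min(\theta,0)$ and $w=O\theta^-$. We claim that if $\|w\|_\infty\le Ca\sqrt\Lambda$, then each probe's QRE score is within $2\varepsilon$ of
$$f(\theta)=\frac1{4k}\sum_l\theta_l^--\frac12.$$

Put $y_l=2\tau\theta_l^+/\sqrt k$, $\mu=\sum_ly_l\le2\tau a\sqrt k$ and $\omega=1/(1+\mu)\ge1/2$. Let $q$ give weight $\omega(1+sw_j)/(2k)$ to $X_j^s$, weight $\omega y_l$ to $Y_l$, and zero to the probes. This is a lottery because $\|w\|_\infty\le1$. Write $w_{(2)}$ and $w_{(4)}$ for the averages of $w_j^2$ and $w_j^4$. Since $h-O\theta^+=w$ and $h^\top w=kw_{(2)}$,
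$$\beta(Aq)_{X_j^s}=\omega\big(sw_j-w_{(2)}+D\mu\big),$$
$$\beta(Aq)_{Y_l}=\omega\Big(\frac{\beta\theta_l^-}{2\sqrt k}-D\Big)\le-\frac D2,\qquad(Aq)_{\rm probe}=\omega f(\theta)\le-\frac14.$$

For $|x|\le1$ we have $\frac12\sum_s(1+sx)\log(1+sx)\le x^2/2+x^4$ and $\cosh x\le1+x^2/2+x^4$. Moreover, $2ky_l\le1$, $e^{-D/2}\le\varepsilon^3$ and $Me^{-\beta/4}\le\varepsilon^3$. It follows that
$$\sum_iq_i\log(2kq_i)\le\frac\omega2w_{(2)}+w_{(4)},$$
$$\log\Big(\frac1{2k}\sum_ie^{\beta(Aq)_i}\Big)\le\Big(\frac{\omega^2}2-\omega\Big)w_{(2)}+w_{(4)}+D\mu+2\varepsilon^3.$$
Because $q^\top Aq=0$, the two left sides sum to $\mathrm{KL}(q\|\mathrm{softmax}(\beta Aq))$. The terms in $w_{(2)}$ have nonpositive sum. With $p=\Phi(0)$, Lemma 1(i) gives
$$\mathrm{KL}(q\|p)\le2w_{(4)}+D\mu+2\varepsilon^3.$$
Here $w_{(4)}\le\|w\|_\infty^2a^2\le C\Lambda^5\varepsilon^4$ and $D\mu\le C\varepsilon^2/\sqrt{C_0}$. For large $C_0$, the divergence is at most $\varepsilon^2/2$, so $\|q-p\|_1\le\varepsilon$. The claim follows because $1-\omega\le\mu\le\varepsilon$.

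**Step 4 (choose two priors).** For every even $d$, there are two probability measures on $[-1,1]$ whose moments agree through degree $d$ and whose means of $|x|$ differ by at least $c/d$. This is Lemma 1 of Cai & Low (2011), combined with Bernstein's lower bound on polynomial approximation of $|x|$.

Scale both measures by $a$ and draw the coordinates of $\theta$ independently from one of them. Since $\min(x,0)=(x-|x|)/2$, a large enough $C_1$ separates the two prior means of $f$ by at least $10\varepsilon$.

Under either prior, $\mathrm{Var}\,f\le a^2/k\le\varepsilon^2/100$. Because $O\mathbf 1=\mathbf 1$, each $w_j$ has mean in $[-a,a]$. Hoeffding's inequality then gives $\|w\|_\infty\le Ca\sqrt\Lambda$ with probability $0.99$. By Step 3 and Chebyshev's inequality, a successful estimate of a probe's score lies within $4\varepsilon$ of the prior mean of $f$ with probability at least $0.88$. The two mixtures of transcript laws must therefore be at total variation distance at least $0.76$.

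**Step 5 (adaptive votes cannot separate the priors).** Suppose $n\le k\beta^2/(64a^2)$. Fix all coordinates of $\theta$ except $\theta_l=z$. The mean of every vote is affine in $z$, with slope at most $2\tau/\sqrt k$ in absolute value. For any adaptive design, the likelihood ratio against $z=0$ is therefore
$$\mathcal L(z)=\prod_{t=1}^n(1+z\xi_t)=\sum_j\mathcal L_jz^j.$$
Under $z=0$, the $\xi_t$ are martingale differences with $|\xi_t|\le4\tau/\sqrt k$. For complex $z$ with $|z|=2a$, it follows that
$$\mathbb E|\mathcal L(z)|^2\le\exp(64n\tau^2a^2/k)\le e.$$
Cauchy's formula gives $\mathbb E|\mathcal L_j|\le\sqrt e\,(2a)^{-j}$.

The priors agree through degree $d$. Switching the prior of this one coordinate thus changes the transcript law in total variation by at most
$$\sum_{j>d}a^j\,\mathbb E|\mathcal L_j|\le2^{1-d}.$$
Switching all $k$ coordinates in turn changes it by at most $k\,2^{1-d}<0.01$. This contradicts Step 4. Hence $n>k\beta^2/(64a^2)$, which proves (13) and completes the proof of Theorem 2. ∎
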